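\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\haus}{\mathcal{H}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\ncone}{\mathcal{N}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\xhat}{\widehat{x}}
\newcommand{\wbar}{\overline{w}}
\newcommand{\half}{\tfrac12}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\fail}{fail}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Leb}{Leb}
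\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Resampling for stationary points needs exactly $d-1$ dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Areces, Duchi, and Sommers find stationary points of stochastic convex problems in $\R^d$ by applying the empirical proximal mapping to centers drawn from Lebesgue measure. We determine how thin the set of centers can be: the threshold is $(d-1)$-dimensional Hausdorff measure. Every distribution on a set of measure zero fails. More generally, if the support has one null hyperplane projection, then on a single fixed problem almost every center is bad at all large sample sizes. Finitely many concentric spheres, which have finite measure, succeed on all Lipschitz problems with $O(d\epsilon^{-2}\log\frac1\epsilon)$ observations. The lower bound makes the proximal point encode the entire sample. The upper bound partitions the centers into line segments, of which an exponentially small share contains all the bad centers.
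\end{abstract}

\section{Introduction}

Let $\{\ell_z\}_{z\in\Z}$ be convex losses on $\R^d$, let $X$ be closed and convex, and write $F_P(x)=\E_P[\ell_Z(x)]$. From an i.i.d.\ sample $Z_1,\dots,Z_n$ with empirical distribution $P_n$, we would like to find a point with small stationarity residual
\[
  \res_P(x) := \dist\big(0,\partial F_P(x)+\ncone_X(x)\big),
\]
where $\ncone_X$ is the normal cone. Areces, Duchi, and Sommers~\cite{ADS} do so with estimators of the form
\begin{equation}\label{eqn:tilted}
  \xhat_n^\alpha(u) := \argmin_{x\in X}\Big\{F_{P_n}(x)-\ip{u}{x}+\frac{\alpha}{2}\norm{x}^2\Big\}.
\end{equation}
This is the empirical proximal point with stepsize $1/\alpha$ and center $u/\alpha$, and we call $u$ the \emph{tilt}. Their main theorem shows that, with probability tending to one, the centers producing $\epsilon$-stationary points have Lebesgue measure bounded away from zero. Their algorithm therefore resamples centers uniformly from a ball and selects one on a second sample.

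They point to removing the resampling as a natural strengthening, and show that one cannot hope for a whole neighborhood of good centers. This leaves open the range between a single center and a full-dimensional distribution. Two small changes to uniform sampling show how delicate that range is. In both, $d\ge2$ and we begin with a tilt uniform on the shell $\{\epsilon/6<\norm{u}\le\epsilon/3\}$.

\begin{example}[Rounding a coordinate]\label{ex:coordinate}
Round one coordinate of the tilt to finitely many bits, however many, and leave the others exact. Theorem~\ref{thm:lower} gives a $1$-Lipschitz problem on which, for all large $n$, almost every such tilt produces residual at least $\half$. Drawing more tilts and validating them cannot help.
\end{example}

\begin{example}[Rounding the norm]\label{ex:norm}
Instead round the norm of the tilt to $O(d\log\frac1\epsilon)$ bits, and leave its direction exact. By Theorem~\ref{thm:spheres}, one such tilt gives an $\epsilon$-stationary point with probability $0.99$ on every $1$-Lipschitz problem in the unit ball, once $\alpha\le\epsilon/3$ and $n\gtrsim d\epsilon^{-2}\log\frac1\epsilon$.
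\end{example}

Both distributions live on finitely many smooth hypersurfaces. They differ in their projections onto hyperplanes. We show that these projections govern the behavior of~\eqref{eqn:tilted}, and that no set of smaller order than that in Example~\ref{ex:norm} can work.

\subsection{Problem framing and background}

\subsubsection{The class of problems}

Throughout, $d\ge 2$ and $m=d-1$. We write $\ball$ for the closed Euclidean unit ball, $\omega_m$ for its volume in $\R^m$, $\haus^m$ for Hausdorff measure, and $C$ for numerical constants. A \emph{problem} consists of a non-empty closed convex $X\subset\ball$, a distribution $P$, and losses that are convex and $1$-Lipschitz on $\R^d$ and integrable in $z$. Its minimum norm solution is $x^0$. Random tilts $U$ are independent of the sample.

A \emph{shadow} of a set is its orthogonal projection onto a hyperplane, and a \emph{marginal} of a distribution is its image under such a projection. A shadow is null if it has $m$-dimensional Lebesgue measure zero.

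\subsubsection{Existing guarantees and counterexamples}

The guarantee in~\cite{ADS} is qualitative. In a second paper~\cite{ADS2}, the same authors obtain expected residual $O(\sqrt{d/n})$ for~\eqref{eqn:tilted}, and for its monotone operator analogue, when $U$ has a Laplace density. They also prove a minimax lower bound of order $\sqrt{\log(d/n)/n}$ for $d\gg n$. Both positive results use tilts with a density on $\R^d$. We know of no earlier guarantee for singular tilts over this class of problems.

On the negative side, Tian and Royset~\cite{TR} show that empirical subdifferentials of convex losses converge uniformly when $d=1$ and need not when $d=2$. Building on this, \cite[Props.~1 and~3]{ADS} exhibit a bad point among the empirical minimizers, and bad centers arbitrarily close to $x^0$. In these examples the bad point or center is selected after seeing the sample. The introduction of~\cite{ADS2} also states that regularized empirical minimization, the case $U=0$, can fail. Our lower bound treats a prescribed continuum of tilts and makes almost all of them bad at once.

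\subsubsection{Sources of the techniques}

Our losses use a kink whose position oscillates under the cover of a quadratic, a device from~\cite[Thm.~3]{TR}. Storing the sample in the parameter is familiar from high-dimensional overfitting constructions such as~\cite{SSK}, and our code is a variant of Mycielski's independent sets~\cite{Mycielski}. In the upper bound we borrow from~\cite{ADS2} the reduction to smooth losses and the expansion of a Jacobian into terms that each involve few observations. We apply the expansion on a hypersurface that is a difference of convex functions, in the spirit of Zaj\'i\v{c}ek's description of singular sets~\cite{Zajicek}. The resulting segments are related to the disintegration of volume along faces of a convex function~\cite{CD}. Measures with bounded marginals also arise in the study of tube-null sets~\cite{CSV,SS}.

\section{The main results}

We first state the threshold, which combines Theorems~\ref{thm:lower} and~\ref{thm:spheres} below. (See Appendix~\ref{sec:proof-threshold}.)

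\begin{corollary}\label{cor:threshold}
Let $0<\epsilon<\frac14$ and $0<\delta<1$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Let $U$ take values in a Borel set $E\subset\frac14\ball$ with $\haus^{d-1}(E)=0$. For every $\alpha\in(0,1]$ there is a problem for which
\[
  \P\big(\res_P(\xhat_n^\alpha(U))\le\epsilon\big)\le\delta \quad\text{for all } n.
\]
\item Let $k=\lceil (C/\epsilon)^{5d}/\delta^2\rceil$. Let $U$ have uniform direction and an independent norm uniform on $\{\frac{\epsilon}{6}(1+\frac jk)\}_{j=1}^k$, so that its support has finite $\haus^{d-1}$ measure. For every $0<\alpha\le\epsilon/3$ and every problem,
\[
  \P\big(\res_P(\xhat_n^\alpha(U))\le\epsilon\big)\ge1-\delta \quad\text{for all } n\ge 648\,\epsilon^{-2}\log k .
\]
\end{enumerate}
\end{corollary}

Thus $d-1$ real random parameters and $O(d\log\frac1\epsilon+\log\frac1\delta)$ random bits suffice. With $d-2$ real parameters entering in a Lipschitz way, no finite number of additional bits does.

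\subsection{Failure on sets with a null shadow}

\begin{theorem}\label{thm:lower}
Let $E\subset\frac14\ball$ be compact with a null shadow. Let $\mu_1,\mu_2,\dots$ be distributions on $E$, let $\alpha_n\in(0,1]$ be a convergent sequence, and let $\delta>0$. There is a problem with $X=\ball$ and unique solution $x^0=0$ for which the events
\[
  \mathcal{F}_n := \Big\{\res_P\big(\xhat_n^{\alpha_n}(u)\big)\ge\half \ \text{ for $\mu_n$-almost all } u\Big\}
\]
satisfy $\P(\mathcal{F}_n \text{ eventually})=1$ and $\P(\mathcal{F}_n\text{ for all }n)\ge1-\delta$.
\end{theorem}

When $\alpha_n=1$, tilts are proximal centers. The theorem then says that the main result of~\cite{ADS} becomes false if we replace Lebesgue measure by any distribution on $E$. Section~\ref{sec:finish-lower} shows that recentering at a regularized minimizer, as their algorithm does, is no remedy.

In dimension three, the same construction defeats the entire regularization path and the proximal point method, even with parameters tuned by an oracle that knows $P$.

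\begin{proposition}\label{prop:path}
For $d\ge3$ there is a problem such that, with probability one, the following hold for all large $n$. The empirical minimizer $\xhat_n$ is unique. The segment $\{s\xhat_n\mid 0<s\le1\}$ contains $\xhat_n^\alpha(0)$ for every $\alpha>0$, and contains all iterates that the empirical proximal point method generates from the origin, with any stepsizes. Every point of this segment has residual at least $\half$.
\end{proposition}

\noindent Appendix~\ref{sec:proof-path} gives the proof.

\subsection{Success in codimension one}

For a distribution $\mu$ on $\ball$ and $U\sim\mu$, define
\[
  \fail_n(\mu,\epsilon):=\sup\ \P\Big(\res_P\big(\xhat_n^\alpha(U)\big)>\norm{U}+\alpha\norm{x^0}+\epsilon\Big),
\]
where the supremum is over all problems and all $\alpha\in(0,1]$.

\begin{theorem}\label{thm:spheres}
Let $\epsilon,r,\tau\in(0,1]$. Let $U\sim\mu$ be rotation invariant with $r<\norm{U}\le1$, and assume $\P(s<\norm{U}\le s+\tau)\le\kappa$ for all $s$. Then
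\[
  \fail_n(\mu,\epsilon)\le\Big(\frac{C}{r\epsilon}\Big)^d\,\frac{\kappa+e^{-n\epsilon^2/72}}{\sqrt{\tau}}.
\]
\end{theorem}

The hypothesis concerns the single scale $\tau$, so the norm may be discrete. The same method gives a near converse to Theorem~\ref{thm:lower}.

\begin{theorem}\label{thm:marginals}
Let $\mu$ be a distribution on $\ball$, all of whose marginals have density at most $K/\omega_{d-1}$. Then for $\epsilon\in(0,1]$,
\[
  \fail_n(\mu,\epsilon)\le K\,(C/\epsilon)^d\,e^{-n\epsilon^2/72}.
\]
\end{theorem}

Conversely, suppose $\mu$ lives on $\frac14\ball$ and some marginal has a singular part of mass $s$. Applying Theorem~\ref{thm:lower} to compact subsets shows that $\fail_n(\mu,\epsilon)\ge s$ for all $n$ and $\epsilon<\frac14$. So absolutely continuous marginals are necessary for consistency, uniformly bounded marginals are sufficient, and $\mu$ itself may be singular. At fixed dimension and accuracy, the requirement $n\gtrsim\log K$ in Theorem~\ref{thm:marginals} also has the correct order, as we prove in Appendix~\ref{sec:proof-small}.

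\begin{proposition}\label{prop:small}
Let $U$ take values in a compact $E\subset\frac14\ball$ having a shadow of volume at most $\omega_{d-1}/K$. For each $n$ and $\alpha\in(0,1]$, there is a problem with finitely supported $P$ for which
\[
  \P\big(\res_P(\xhat_n^\alpha(U))<\tfrac14\big)\le 32^n(8n)^{d-1}/K.
\]
\end{proposition}

\subsection{Proof sketch}

Write points as $x=(t,y)$ and tilts as $u=(\sigma,v)$ in $\R\times\R^m$. The lower bound has two steps.
\begin{enumerate}[label=(S.\arabic*),leftmargin=*]
\item\label{s:kink} Build losses with a kink at $t=h_z(y)$, where we may prescribe the closed set on which $h_z\ge0$ vanishes. The $y$-coordinate of the estimator is then a multiple of $v+\wbar_n$, for a sample mean $\wbar_n$ that we also choose.
\item\label{s:code} When $v$ ranges over a null set, choose that mean so that $v+\wbar_n$ determines the sample. At such points, place the kinks of the observed losses at $t=0$ and all others at $t>0$.
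\end{enumerate}
In this construction, bad tilts come in whole segments parallel to the $\sigma$-axis. The upper bounds show that bad tilts always lie on few segments, although their directions may vary.
\begin{enumerate}[label=(S.\arabic*),leftmargin=*,start=3]
\item\label{s:surface} Separate two level sets of a population partial derivative by a deterministic hypersurface that is a difference of convex functions.
\item\label{s:segments} Minimize the tilted empirical objective over this hypersurface. Tilts sharing a minimizer form a segment, and a bad tilt's minimizer is a point of large empirical deviation.
\item\label{s:mass} Bound the mass of these segments. Segments tangent to the spheres are the obstacle. We handle them by showing that the transversal crossings already account for almost all of the total mass.
\end{enumerate}

\section{Proof of Theorem~\ref{thm:lower}}

Let $H$ be the Huber function, equal to $\half\norm{y}^2$ for $\norm{y}\le1$ and to $\norm{y}-\half$ otherwise. It is convex, $C^1$, and $1$-Lipschitz. For $T\subset\Z\times\R^m$ let $T_z=\{y\mid(z,y)\in T\}$, and for $w:\Z\to\R^m$ let $\wbar_n=\frac1n\sum_{i\le n} w(Z_i)$.

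\subsection{Step~\ref{s:kink}: losses with prescribed kinks}

\begin{lemma}\label{lem:kink}
Let $\Z$ be a compact metric space, $T\subset\Z\times\R^m$ closed, $w:\Z\to\frac18\ball$ continuous, and $X=\ball$. There are convex $1$-Lipschitz losses such that the following hold whenever $\norm{y}<1$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $y\in T_{Z_i}$ for all $i\le n$, then $\partial F_{P_n}(0,y)=[-\half,\half]\times\{\half y-\wbar_n\}$.
\item For any $P$, we have $\res_P(0,y)\ge\half-P(y\in T_Z)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The set $O=\{(z,y)\notin T\mid\norm{y}<1\}$ is open, so it is a countable union of products $O_j\times B_j$ of open sets and open balls. Take smooth $b_j\ge0$, positive exactly on $B_j$, whose values, gradients, and Hessians have norm at most $2^{-j-3}$. Set $h_z(y)=\sum_{j\ge1}1\{z\in O_j\}b_j(y)$. Then $h$ is Borel and positive exactly on $O$, and each $h_z$ is $C^2$ with gradient and Hessian of norm at most $\frac18$. Define
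\begin{equation}\label{eqn:losses}
  \ell_z(t,y):=\half|t-h_z(y)|+\half H(y)-\ip{w(z)}{y}.
\end{equation}
The functions $H\pm h_z$ are $C^1$, have positive definite Hessian in the open unit ball, and equal $H$ outside it. They are therefore convex along each line. Hence
\[
  |t-h_z|+H=\max\{t+H-h_z,\,-t+H+h_z\}
\]
is convex, and so is $\ell_z$. Its Lipschitz constant is at most $\sqrt{(1/2)^2+(11/16)^2}<1$.

If $y\in T_z$, the nonnegative function $h_z$ vanishes at $y$, so $\nabla h_z(y)=0$. This gives (i). The derivative of $\ell_z$ at $(0,y)$ in the direction $(1,0)$ is $\half$ if $y\in T_z$ and $-\half$ otherwise. Every element of $\partial F_P(0,y)$ thus has first coordinate at most $P(y\in T_Z)-\half$. As $(0,y)$ is interior to $X$, this gives (ii).
\end{proof}

By the optimality condition for~\eqref{eqn:tilted}, part (i) implies
\begin{equation}\label{eqn:solution}
  \xhat_n^\alpha(\sigma,v)=(0,y)\quad\text{for}\quad y=\frac{v+\wbar_n}{1/2+\alpha},
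\end{equation}
provided that $|\sigma|\le\half$, $\norm{y}<1$, and $y\in T_{Z_i}$ for all $i\le n$.

\subsection{Step~\ref{s:code}: encoding the sample in a translate}

Let $P$ be the uniform distribution on $\Z=\{-1,1\}^\N$.

\begin{lemma}\label{lem:code}
Let $V\subset\R^m$ be compact and Lebesgue null, $\nu$ a distribution on $V$, $\Theta_n\subset(0,2]$ non-empty finite sets, and $\delta>0$. There exist a continuous $w:\Z\to\frac1{16}\ball$ with mean zero, a compact $T\supset\Z\times V$, and a Borel $G\subset V$ with $\nu(G)=1$, with the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For every $n$, every sample, and all $v\in G$ and $\theta\in\Theta_n$,
\[
  v+\theta\wbar_n\in T_z\quad\text{implies}\quad z\in\{Z_1,\dots,Z_n\}.
\]
\item The events $\mathcal{E}_n=\{V+\theta\wbar_n\subset T_{Z_i}\text{ for all }i\le n,\ \theta\in\Theta_n\}$ satisfy $\P(\mathcal{E}_n\text{ eventually})=1$ and $\P(\mathcal{E}_n\text{ for all }n)\ge1-\delta$.
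\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Lambda\subset[-4,4]$ be the countable set of numbers $\theta i/n-\theta'j/k$, where $n,k\ge1$, $\theta\in\Theta_n$, $\theta'\in\Theta_k$, and $|i|\le n$, $|j|\le k$ are integers. Let $\Lambda_k$ be finite sets increasing to $\Lambda$.

We choose vectors $a_k\in\R^m$ and radii $r_k>0$ inductively. At stage $k$ we require $\norm{a_k}\le2^{-k-4}\min\{1,r_1,\dots,r_{k-1}\}$ and
\begin{equation}\label{eqn:generic}
  \nu\Big(V-\sum_{j\le k}c_ja_j\Big)=0\quad\text{for all nonzero } c\in\Lambda^k.
\end{equation}
If $c_k=0$, condition~\eqref{eqn:generic} holds by induction. If $c_k\ne0$, Fubini's theorem shows that the integral of its left side over $a_k\in\R^m$ is $|c_k|^{-m}\Leb(V)=0$. So almost every $a_k$ satisfies all of these countably many conditions. Let $V_k$ be the union of the translates in~\eqref{eqn:generic} over nonzero $c\in(\Lambda_k)^k$. It is compact and $\nu$-null, so we may choose $r_k$ with $\nu(V_k+r_k\ball)\le2^{-k}$.

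By the Borel--Cantelli lemma, $G=V\setminus\limsup_k(V_k+r_k\ball)$ has $\nu(G)=1$. Let $c$ be a sequence with values in a finite subset of $\Lambda$. We claim that
\begin{equation}\label{eqn:decode}
  v\in G\ \text{ and }\ v+\sum_{j\ge1}c_ja_j\in V\quad\text{imply}\quad c=0.
\end{equation}
Otherwise, $(c_1,\dots,c_k)$ is a nonzero element of $(\Lambda_k)^k$ for all large $k$. Since $\norm{\sum_{j>k}c_ja_j}\le r_k$, we get $v\in V_k+r_k\ball$ for all large $k$, contradicting $v\in G$.

Enumerate the Walsh functions $z\mapsto\prod_{i\in S}z_i$, for finite non-empty $S\subset\N$, as $\chi_1,\chi_2,\dots$, and put
\[
  w(z):=\sum_{j\ge1}\chi_j(z)\,a_j.
\]
This function is continuous, has mean zero, and has norm at most $\frac1{16}$. Hoeffding's inequality and Borel--Cantelli give $n^{1/4}\wbar_n\to0$ almost surely. Choose $b>0$ with $\P(\sup_n n^{1/4}\norm{\wbar_n}\le b)\ge1-\delta$, and define
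\[
  T^k:=\Big\{(z^1,v+\theta\xi)\ \Big|\ v\in V,\ \theta\in\Theta_k,\ z^1,\dots,z^k\in\Z,\ \xi=\frac1k\sum_{i\le k}w(z^i),\ \norm{\xi}\le bk^{-1/4}\Big\}.
\]
Each $T^k$ is compact and lies within distance $2bk^{-1/4}$ of $\Z\times V$. Hence $T=(\Z\times V)\cup\bigcup_kT^k$ is compact. The event $\mathcal{E}_n$ occurs whenever $\norm{\wbar_n}\le bn^{-1/4}$, which proves (ii).

For (i), suppose $v+\theta\wbar_n\in T_z$. Then $v+\int w\,d(\theta P_n-Q)\in V$, where either $Q=0$, or $Q$ is $\theta'\in\Theta_k$ times the empirical distribution of $k$ points that include $z$. The numbers $c_j=\int\chi_j\,d(\theta P_n-Q)$ lie in a finite subset of $\Lambda$, so they all vanish by~\eqref{eqn:decode}. The constants and the $\chi_j$ span a dense subspace of the continuous functions on $\Z$, so $\theta P_n-Q$ is a multiple of $P$. It has finite support and $P$ has no atoms. Thus $Q=\theta P_n$, and $z$ is one of the observations.
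\end{proof}

\subsection{Completing the proof}\label{sec:finish-lower}

Choose coordinates in which the shadow $E'=\{v\mid(\sigma,v)\in E\text{ for some }\sigma\}$ is null. Let $\theta_n=1/(\half+\alpha_n)$, with limit $\theta_\infty$. The set
\[
  V=\{0\}\cup\bigcup_{1\le n\le\infty}\theta_nE'
\]
is compact and null. Let $\nu_n$ be the law of $\theta_nv$ for $(\sigma,v)\sim\mu_n$. Apply Lemma~\ref{lem:code} with $\nu=\sum_n2^{-n}\nu_n$ and $\Theta_n=\{\theta_n\}$, and take the corresponding losses~\eqref{eqn:losses}. As $h_z(0)=0$ and $w$ has mean zero, $F_P$ is nonnegative and vanishes only at the origin.

On $\mathcal{E}_n$, formula~\eqref{eqn:solution} applies to every $(\sigma,v)\in E$, because $y=\theta_n(v+\wbar_n)$ has norm at most $\frac58$. For $\mu_n$-almost every tilt we have $\theta_nv\in G$. Then $y\in T_z$ for only finitely many $z$, so $P(y\in T_Z)=0$ and Lemma~\ref{lem:kink}(ii) gives residual at least $\half$. Hence $\mathcal{E}_n\subset\mathcal{F}_n$, proving the theorem.\qed

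\medskip
The algorithm of~\cite[Sec.~3]{ADS} first computes $\xhat=\xhat_n^{\alpha_n}(0)$ with $\alpha_n=n^{-1/4}$. It then takes unit proximal steps from centers $\xhat+U$, restricted to $\xhat+b\ball$. Suppose $U=(\sigma,v)$ lies in a compact $E\subset b\ball$ with null shadow $E'$, where $b\le\frac14$. Repeat the argument with $V=\{0\}\cup\frac23E'$, with $\nu$ the law of $\frac23v$, and with $\Theta_n=\{\theta_n,\frac23(1+\theta_n)\}$. On $\mathcal{E}_n$ we have $\xhat=(0,\theta_n\wbar_n)$, and the unrestricted proximal point is $(0,\frac23v+\frac23(1+\theta_n)\wbar_n)$. This lies in $\xhat+b\ball$ for large $n$, as $\wbar_n\to0$. So with probability one, all candidates eventually have residual at least $\half$.

\section{Proofs of Theorems~\ref{thm:spheres} and~\ref{thm:marginals}}

Both theorems follow from one condition on integrals along lines.

\begin{definition}\label{def:spread}
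Let $K,\eta\ge0$. A probability density $\rho$ on $2\ball$ is \emph{$(K,\eta)$-spread} if there exist a bounded probability density $\bar\rho$ on $2\ball$ and functions $0\le\rho_L\le\rho$ on each line $L$, jointly Borel in the line and the point, such that
\[
  \int_L\rho_L\,d\haus^1\le\frac{K}{\omega_m}
  \quad\text{and}\quad
  \int_I(\bar\rho-\rho_L)\,d\haus^1\le\frac{\eta}{\omega_m}\ \text{ for all segments } I\subset L.
\]
\end{definition}

\begin{proposition}\label{prop:spread}
Let $U\sim\mu$ take values in $\ball$ and be the almost sure limit of vectors $U_j$ with $(K,\eta)$-spread densities. Then for $\epsilon\in(0,1]$,
\[
  \fail_n(\mu,\epsilon)\le(C/\epsilon)^d\big(Ke^{-n\epsilon^2/72}+\eta\big).
\]
\end{proposition}

We first treat smooth unconstrained problems. Until Section~\ref{sec:nonsmooth}, let $f_z:\R^d\to\R$ and $g=\E[f_Z]$ be $C^\infty$, with derivatives commuting with the expectation, and assume
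\begin{equation}\label{eqn:smooth}
  \nabla^2f_z\succ0,\qquad \norm{\nabla f_z}\le7,\qquad \norm{\nabla f_z-\nabla f_{z'}}\le2,\qquad f_z(x)\ge3\norm{x}-4.
\end{equation}
Let $f=\frac1n\sum_{i\le n}f_{Z_i}$. For $u\in2\ball$, let $x(u)$ be the unique minimizer of $f-\ip{u}{\cdot}$.

Fix $0<\beta\le\frac16$, a level $a\in[-2,2+\beta)$, and orthonormal coordinates $x=(t,y)$, $u=(\sigma,v)$. The next three steps bound the expected mass of the set of bad tilts
\begin{equation}\label{eqn:bad}
  B:=\big\{u\in2\ball\ \big|\ \sigma\le a,\ \ \partial_tg(x(u))>a+2\beta\big\}.
\end{equation}

\subsection{Step~\ref{s:surface}: a separating hypersurface}

\begin{lemma}\label{lem:surface}
There are smooth $\gamma,q:\R^m\to\R$, which do not depend on the sample and are $(14/\beta)$-Lipschitz, such that $-\nabla^2q\preceq\nabla^2\gamma\preceq\nabla^2q$ and
\[
  a+\beta\le\partial_tg(\gamma(y),y)\le a+2\beta\quad\text{for all } y.
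\]
\end{lemma}
\begin{proof}
For $j=1,2$ let $g_j(y)=\min_t\{g(t,y)-(a+j\beta)t\}$. Since $|a+j\beta|<3$, the minimum is attained at the unique $t_j(y)$ where $\partial_tg=a+j\beta$. The implicit function theorem shows that $t_j$ is smooth. Each $g_j$ is convex, as a partial minimum, and $\nabla g_j(y)=\nabla_yg(t_j(y),y)$ has norm at most $7$. Set
\[
  \gamma=\frac{g_1-g_2}{\beta}\quad\text{and}\quad q=\frac{g_1+g_2}{\beta}.
\]
The Lipschitz and Hessian bounds are immediate. Evaluating each minimization at the other's solution gives $g_1\le g_2+\beta t_2$ and $g_2\le g_1-\beta t_1$. So $t_1\le\gamma\le t_2$, and the last claim follows because $\partial_tg$ increases in $t$.
\end{proof}

Let $\Gamma(y)=(\gamma(y),y)$ and $\psi_z=f_z\circ\Gamma+7q$. The chain rule gives
\[
  \nabla^2(f_z\circ\Gamma)=D\Gamma^\top(\nabla^2f_z)D\Gamma+(\partial_tf_z)\nabla^2\gamma\succeq-7\nabla^2q,
\]
so $\psi_z$ is convex. Its Lipschitz constant is at most $7(1+14/\beta)+98/\beta\le200/\beta$. Define
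\[
  \phi:=f\circ\Gamma,\qquad \psi:=\phi+7q=\frac1n\sum_{i\le n}\psi_{Z_i},\qquad M(y):=\det\nabla^2\psi(y).
\]
If $\nabla\psi$ agrees at two distinct points, then $\psi$ is affine between them and $M$ vanishes at both. Thus $\nabla\psi$ is injective on $\{M>0\}$, and a change of variables yields
\begin{equation}\label{eqn:total}
  \int M(y)\,dy\le\omega_m(200/\beta)^m.
\end{equation}
Very little of this integral comes from the set of large deviations
\[
  A:=\{y\mid\partial_tg(\Gamma(y))-\partial_tf(\Gamma(y))\ge\beta\}.
\]

\begin{lemma}\label{lem:sampling}
We have $\E\int_AM(y)\,dy\le\omega_m(200/\beta)^m\,e^{m-n\beta^2/2}$.
\end{lemma}
\begin{proof}
Fix $y$. Write $\nabla^2\psi(y)=WW^\top$, where $W$ is the $m\times mn$ matrix with blocks $(\nabla^2\psi_{Z_i}(y)/n)^{1/2}$. The Cauchy--Binet formula expresses $M(y)$ as the sum of the squared $m\times m$ minors of $W$. Each minor depends on a fixed set of at most $m$ observations.

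The variables $\xi_i=\partial_t(g-f_{Z_i})(\Gamma(y))$ are independent and mean zero, and lie in an interval of length $2$. Condition on at most $m$ observations. Markov's inequality for $\exp(\beta\sum_i\xi_i)$ and Hoeffding's lemma bound the conditional probability that $y\in A$ by
\[
  \exp\big(-n\beta^2+2m\beta+n\beta^2/2\big)\le e^{m-n\beta^2/2}.
\]
Summing over minors gives $\E[1\{y\in A\}M(y)]\le e^{m-n\beta^2/2}\E[M(y)]$. Integrate over $y$ and use~\eqref{eqn:total}.
\end{proof}

\subsection{Step~\ref{s:segments}: partitioning the tilts into segments}

For $u=(\sigma,v)\in2\ball$, restrict the tilted objective to the hypersurface:
\[
  \Psi_u(y):=f(\Gamma(y))-\ip{u}{\Gamma(y)}=\phi(y)-\sigma\gamma(y)-\ip{v}{y}.
\]
This function need not be convex, but it is coercive and so has a global minimizer. Any minimizer $y$ satisfies $u=\Phi(\sigma,y)$, where
\[
  \Phi(\sigma,y):=\big(\sigma,\nabla\phi(y)-\sigma\nabla\gamma(y)\big).
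\]
For fixed $y$, the map $\Phi(\cdot,y)$ traces a line $L(y)$ at constant speed at least $1$. The Jacobian determinant of $\Phi$ is
\[
  J(\sigma,y)=\det\big(\nabla^2\phi(y)-\sigma\nabla^2\gamma(y)\big),
\]
a polynomial in $\sigma$ of degree at most $m$. Define the closed set
\[
  D:=\big\{(\sigma,y)\ \big|\ \Phi(\sigma,y)\in2\ball \text{ and $y$ globally minimizes }\Psi_{\Phi(\sigma,y)}\big\},
\]
and let $D_A=\{(\sigma,y)\in D\mid y\in A\}$.

\begin{lemma}\label{lem:segments}
The following hold for every sample.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Each slice $\{\sigma\mid(\sigma,y)\in D\}$ is an interval, possibly empty, and $0\le J(\sigma,y)\le M(y)$ on $D$.
\item Every probability density $\rho$ on $2\ball$ satisfies $\int_D(\rho\circ\Phi)J=1$.
\item The bad tilts~\eqref{eqn:bad} satisfy $B\subset\Phi(D_A)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each inequality $\Psi_u(y)\le\Psi_u(y')$ is affine in $u$. So the tilts for which a given $y$ is a minimizer form a convex set, and the slices are intervals. On $D$, second-order optimality and $|\sigma|\le2$ give
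\[
  0\preceq\nabla^2\phi-\sigma\nabla^2\gamma\preceq\nabla^2\phi+7\nabla^2q=\nabla^2\psi.
\]
Taking determinants proves (i).

The preimages in $D$ of $u\in2\ball$ correspond to the minimizers of $\Psi_u$. For each minimizer $y$, the vector $-\Gamma(y)$ is a supergradient of the finite concave function $u\mapsto\min_y\Psi_u(y)$. That function is differentiable almost everywhere and $\Gamma$ is injective, so almost every $u\in2\ball$ has exactly one preimage. The area formula~\cite[Thm.~3.2.5]{Federer} gives (ii).

For (iii), let $u=(\sigma,v)\in B$. By Lemma~\ref{lem:surface}, $x(u)$ lies in $\{t>\gamma(y)\}$. Minimize $f-\ip{u}{\cdot}$ over the closed set $\{t\le\gamma(y)\}$. A minimizer exists by coercivity. It cannot be interior, as $x(u)$ is the only critical point. So it equals $\Gamma(y)$ for some $y$, and this $y$ globally minimizes $\Psi_u$. Because decreasing $t$ is feasible, $\partial_tf(\Gamma(y))\le\sigma\le a$. On the other hand $\partial_tg(\Gamma(y))\ge a+\beta$, and therefore $y\in A$.
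\end{proof}

\subsection{Step~\ref{s:mass}: the mass of the bad segments}

\begin{lemma}\label{lem:mass}
If $\rho$ is $(K,\eta)$-spread, then
\[
  \E\int_B\rho\le(200/\beta)^m\big(Ke^{m-n\beta^2/2}+d\eta\big).
\]
\end{lemma}
\begin{proof}
In integrals over $D$, we evaluate $\rho$, $\bar\rho$, and $\rho_L=\rho_{L(y)}$ at $\Phi(\sigma,y)$. Lemma~\ref{lem:segments}(iii), the area formula, and $\rho_L\le\rho$ give
\begin{equation}\label{eqn:complement}
  \int_B\rho\le\int_{D_A}\rho J
  \le\int_{D_A}\rho_LJ+\int_D(\rho-\rho_L)J
  =\int_{D_A}\rho_LJ+\int_D(\bar\rho-\rho_L)J.
\end{equation}
The equality uses Lemma~\ref{lem:segments}(ii): both $\rho J$ and $\bar\rho J$ integrate to one.

The first term on the right is at most $(K/\omega_m)\int_AM$, since $J\le M$ and each line is traced at speed at least $1$. For the second, fix $y$ and write $J(\sigma,y)=\int_0^{M(y)}1\{J(\sigma,y)>s\}\,ds$ on the slice of $D$. As $J(\cdot,y)$ is a polynomial of degree at most $m$, each superlevel set in the slice is a union of at most $d$ intervals. On each of these, $\int(\bar\rho-\rho_L)\,d\sigma\le\eta/\omega_m$. The second term in~\eqref{eqn:complement} is thus at most $(d\eta/\omega_m)\int M$. Apply~\eqref{eqn:total} and Lemma~\ref{lem:sampling}.
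\end{proof}

Now set $\beta=\epsilon/6$, and take a $\half$-net of the unit sphere with at most $5^d$ elements. If $\norm{\nabla g(x(u))-u}>\epsilon$, then $\ip{e}{\nabla g(x(u))-u}>3\beta$ for some $e$ in the net. With $e$ as the first coordinate direction, $u$ belongs to the set~\eqref{eqn:bad} at level $a=\beta\lceil\sigma/\beta\rceil$. There are at most $5/\beta$ such levels. A union bound shows that any tilt $U'$ with a $(K,\eta)$-spread density satisfies
\begin{equation}\label{eqn:smooth-bound}
  \P\big(\norm{\nabla g(x(U'))-U'}>\epsilon\big)\le(C/\epsilon)^d\big(Ke^{-n\epsilon^2/72}+\eta\big).
\end{equation}

\subsection{Proof of Proposition~\ref{prop:spread}}\label{sec:nonsmooth}

Fix a problem and $\alpha\in(0,1]$, and subtract constants so that $\ell_z(0)=0$. Let $R=\alpha H+4\dist(\cdot,X)$, where $H$ is now the Huber function on $\R^d$. For $u\in\ball$, the function $F_{P_n}+\alpha H-\ip{u}{\cdot}$ is $3$-Lipschitz. The penalty is therefore exact: $\xhat_n^\alpha(u)$ uniquely minimizes $F_{P_n}+R-\ip{u}{\cdot}$ over $\R^d$.

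Let $\varphi_j$ be a smooth even probability density supported in $\frac1j\ball$, and set
\[
  f_z^j(x)=\big((\ell_z+R)*\varphi_j\big)(x)+\tfrac1j\sqrt{1+\norm{x}^2}.
\]
These functions satisfy~\eqref{eqn:smooth}. The growth condition follows from Jensen's inequality and $\ell_z+R\ge3\norm{\cdot}-4$. Their derivatives of each positive order are bounded uniformly in $z$, so we may differentiate $g^j=\E[f_Z^j]$ under the expectation.

Take $U$ and the $U_j$ independent of the sample, and let $x_j$ be the minimizer for the losses $f^j_z$ and tilt $U_j$. The $x_j$ are bounded by the growth condition, and the objectives converge locally uniformly. Hence $x_j\to\xhat:=\xhat_n^\alpha(U)$ almost surely. Passing to the limit in the subgradient inequality, each cluster point of the bounded sequence $\nabla g^j(x_j)$ belongs to
\[
  \partial(F_P+R)(\xhat)\subset\partial F_P(\xhat)+\alpha\xhat+\ncone_X(\xhat).
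\]
So some $\zeta\in\partial F_P(\xhat)+\ncone_X(\xhat)$ has $\norm{\zeta+\alpha\xhat-U}=\liminf_j\norm{\nabla g^j(x_j)-U_j}$. Monotonicity gives $\ip{\zeta}{\xhat-x^0}\ge0$, whence
\[
  \res_P(\xhat)\le\norm{\zeta}\le\norm{\zeta+\alpha(\xhat-x^0)}\le\norm{U}+\alpha\norm{x^0}+\liminf_j\norm{\nabla g^j(x_j)-U_j}.
\]
Fatou's lemma and~\eqref{eqn:smooth-bound} complete the proof.\qed

\subsection{Verifying the line condition}

\begin{proof}[Proof of Theorem~\ref{thm:marginals}]
Let $U_j$ be $U$ plus independent noise with density $\varphi_j$, and let $\rho$ be its smooth density. The integral of $\rho$ along a line is a value of the corresponding marginal density of $\mu$ convolved with a probability density. It is therefore at most $K/\omega_m$. Taking $\bar\rho=\rho_L=\rho$ shows that $\rho$ is $(K,0)$-spread, and Proposition~\ref{prop:spread} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spheres}]
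Partition $(r,\infty)$ into cells $(r+i\tau,r+(i+1)\tau]$. Given $U$, let $Y\le2$ be uniform on the cell containing $\norm{U}$. Let $U_j$ have the direction of $U$ and norm $(1-\frac1j)\norm{U}+\frac1jY$, so that $U_j\to U$. Write $\pi$ and $\bar\pi$ for the densities of $\norm{U_j}$ and $Y$. They give equal mass, at most $\kappa$, to each cell. Consequently
\begin{equation}\label{eqn:radial}
  \bar\pi\le\kappa/\tau\quad\text{and}\quad\int_{I'}(\bar\pi-\pi)\le2\kappa\ \text{ for every interval } I'.
\end{equation}
Let $S$ be the area of the unit sphere, so $S\ge2\omega_m$. The density of $U_j$ is $\rho(u)=\pi(\norm{u})/(S\norm{u}^m)$, and we define $\bar\rho$ from $\bar\pi$ in the same way. We show that $\rho$ is $(K,3\kappa K)$-spread for $K=r^{-m}/\sqrt\tau$. Proposition~\ref{prop:spread} then gives the theorem.

Let $L$ be a line at distance $b$ from the origin. Parameterize it by arclength $s$ from its closest point, so the norm along $L$ is $\varrho=\sqrt{b^2+s^2}$. We discard the nearly tangent crossings by setting
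\[
  \rho_L=\rho\cdot1\{|s|\ge\sqrt\tau\}.
\]
On each of the two rays $\pm s\ge\sqrt\tau$, changing variables to $\varrho$ turns $\rho\,ds$ into $\pi(\varrho)k(\varrho)\,d\varrho$, and likewise for $\bar\rho$, where
\[
  k(\varrho)=\frac{\varrho^{2-d}}{S\sqrt{\varrho^2-b^2}}.
\]
Since $d\ge2$, the weight $k$ is non-increasing. It is at most $K/S$ on the part of the ray where $\varrho>r$, and both densities vanish on the rest. Thus $\int_L\rho_L\le2K/S\le K/\omega_m$.

Now let $I\subset L$ be a segment. The superlevel sets of $k$ are intervals, so~\eqref{eqn:radial} shows that each ray contributes at most $2\kappa K/S$ to $\int_I(\bar\rho-\rho_L)$. The middle part $|s|<\sqrt\tau$ contributes at most $2\sqrt\tau\cdot\kappa/(\tau Sr^m)=2\kappa K/S$. The total is at most $6\kappa K/S\le3\kappa K/\omega_m$.
\end{proof}

\section{Discussion}

Lebesgue measure in the resampling theorem of~\cite{ADS} can be thinned by one dimension and no further. At the critical dimension the geometry matters: parallel hyperplanes fail however closely they are spaced, while sufficiently close concentric spheres succeed. Our lower bounds concern the proximal estimators~\eqref{eqn:tilted} and the procedures built from them above. They are not lower bounds for arbitrary estimators.

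Theorem~\ref{thm:spheres} uses many spheres in order to compare $\rho$ with a bounded density in~\eqref{eqn:complement}. A single sphere has absolutely continuous but unbounded marginals, and none of our results decides it.

\begin{question}
Let $\mu$ be uniform on one sphere of radius $0<r\le\frac14$. Does $\fail_n(\mu,\epsilon)\to0$ for every $\epsilon>0$?
\end{question}

Theorem~\ref{thm:lower} applies to monotone inclusions, which include convex problems. Our upper bounds use function values, both to build the hypersurface and to select a global minimizer on it.

\begin{question}
Do finitely many spheres suffice for bounded random maximal monotone operators, or is the critical dimension larger in that setting?
\end{question}

\appendix

\section{Deferred proofs}

\subsection{Proof of Corollary~\ref{cor:threshold}}\label{sec:proof-threshold}

For (i), choose a compact $E_0\subset E$ with $\P(U\in E_0)\ge1-\delta/2$. Projections do not increase $\haus^{d-1}$, so all shadows of $E_0$ are null. Apply Theorem~\ref{thm:lower} with $\alpha_n=\alpha$, with $\mu_n$ the law of $U$ given $U\in E_0$, and with $\delta/2$ in place of $\delta$.

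For (ii), apply Theorem~\ref{thm:spheres} with accuracy $\epsilon/3$, $r=\epsilon/6$, $\tau=\epsilon/(6k)$, and $\kappa=1/k$. We have $\norm{U}+\alpha\norm{x^0}\le2\epsilon/3$ and $e^{-n\epsilon^2/648}\le1/k$. The residual therefore exceeds $\epsilon$ with probability at most
\[
  2\,(18C/\epsilon^2)^d\sqrt{6/(\epsilon k)}.
\]
This is at most $\delta$ when the numerical constant in the definition of $k$ is large enough.\qed

\subsection{Proof of Proposition~\ref{prop:path}}\label{sec:proof-path}

Apply Lemma~\ref{lem:code} in $\R^1$ with $V=\{0\}$ and $\Theta_n=\{1\}$. This gives a scalar code $w^0$, a compact set $T^0$, and $G=\{0\}$. In $\R^m$, where $m\ge2$, define
\[
  w(z)=\big(\tfrac1{16},w^0(z),0,\dots,0\big),\qquad
  T=\big\{\big(z,s(\tfrac1{16},v,0,\dots,0)\big)\ \big|\ (z,v)\in T^0,\ 0\le s\le2\big\},
\]
and take the losses~\eqref{eqn:losses}. For $0<s\le2$, we have $s\wbar_n\in T_z$ if and only if $\wbar^0_n\in T^0_z$. On $\mathcal{E}_n$, this holds exactly when $z$ is an observation. Lemma~\ref{lem:kink} then shows that $x_s=(0,s\wbar_n)$ satisfies
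\[
  \res_P(x_s)\ge\half\quad\text{and}\quad\partial F_{P_n}(x_s)=[-\half,\half]\times\{(s/2-1)\wbar_n\}\qquad\text{for }0<s\le2.
\]
The function $\half H(y)-\ip{\wbar_n}{y}$ has unique minimizer $y=2\wbar_n$. At that point, the remaining nonnegative terms of $F_{P_n}$ vanish exactly when $t=0$. So $x_2$ is the unique empirical minimizer.

For $0\le s\le2$ and stepsize $\lambda>0$, the subdifferential formula shows that the proximal mapping sends $x_s$ to $x_{s'}$, where $s'=(s+\lambda)/(1+\lambda/2)\in(0,2]$. This covers all proximal iterates from $x_0=0$, and $\xhat_n^\alpha(0)$ is the first iterate with $\lambda=1/\alpha$.\qed

\subsection{Proof of Proposition~\ref{prop:small}}\label{sec:proof-small}

Choose coordinates in which the given shadow is the projection $E'$ of $E$ onto the last $m$ coordinates. Let $P$ be uniform on $\Z=\{1,\dots,4n\}$ and $\theta=1/(\half+\alpha)$. There are $\binom{5n-1}{n}\le32^n$ empirical distributions $Q$ of $n$ points. Given $w:\Z\to\frac18\ball$, take the losses~\eqref{eqn:losses} with
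\[
  T_z=\bigcup_{Q:\,Q(z)>0}\theta\Big(E'+\int w\,dQ\Big).
\]
By~\eqref{eqn:solution}, each tilt $(\sigma,v)\in E$ produces the point $(0,y)$ with $y=\theta(v+\wbar_n)$. If its residual is below $\frac14$, Lemma~\ref{lem:kink}(ii) implies that $y\in T_z$ for more than $n$ values of $z$. One of these is unobserved, so
\begin{equation}\label{eqn:collision}
  v+\int w\,d(P_n-Q)\in E'\quad\text{for some } Q\ne P_n.
\end{equation}
Now draw the vectors $w(z)$ independently and uniformly from $\frac18\ball\subset\R^m$. For fixed $Q\ne P_n$, some $w(z)$ has coefficient of magnitude at least $1/n$ in $\int w\,d(P_n-Q)$. This vector thus has density at most $(8n)^m/\omega_m$. For every tilt and sample, a union bound shows that~\eqref{eqn:collision} has probability at most $32^n(8n)^m/K$ over $w$. By Fubini's theorem, some fixed $w$ achieves the same bound over the tilt and the sample.\qed

\begin{thebibliography}{10}

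\bibitem{ADS}
F.~Areces, J.~Duchi, and M.~Sommers.
Finding a stationary point of a stochastic convex problem.
arXiv:2607.06883, 2026.

\bibitem{ADS2}
F.~Areces, J.~C. Duchi, and M.~Sommers.
Random tilts to find stationary points in stochastic convex optimization.
arXiv:2609.17798, 2026.

\bibitem{CD}
L.~Caravenna and S.~Daneri.
The disintegration of the Lebesgue measure on the faces of a convex function.
\emph{Journal of Functional Analysis}, 258, 2010.

\bibitem{CSV}
A.~Carbery, F.~Soria, and A.~Vargas.
Localisation and weighted inequalities for spherical Fourier means.
\emph{Journal d'Analyse Math\'ematique}, 103, 2007.

\bibitem{Federer}
H.~Federer.
\emph{Geometric Measure Theory}.
Springer, 1969.

\bibitem{Mycielski}
J.~Mycielski.
Algebraic independence and measure.
\emph{Fundamenta Mathematicae}, 61, 1967.

\bibitem{SSK}
M.~Schliserman, U.~Sherman, and T.~Koren.
The dimension strikes back with gradients: generalization of gradient methods in stochastic convex optimization.
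arXiv:2401.12058, 2024.

\bibitem{SS}
P.~Shmerkin and V.~Suomala.
Sets which are not tube null and intersection properties of random measures.
\emph{Journal of the London Mathematical Society}, 91, 2015.

\bibitem{TR}
L.~Tian and J.~O. Royset.
Failure of uniform laws of large numbers for subdifferentials and beyond.
arXiv:2511.16568, 2025.

\bibitem{Zajicek}
L.~Zaj\'i\v{c}ek.
On the differentiation of convex functions in finite and infinite dimensional spaces.
\emph{Czechoslovak Mathematical Journal}, 29, 1979.

\end{thebibliography}

\end{document}
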